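\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
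\newcommand{\wt}{\widetilde}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{\bf Characterizations of the exceptional control weights in time inconsistent mean-field stochastic linear quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear conditional mean-field stochastic differential equation on $[0,1]$, with constant coefficients and one Brownian motion, and the uniformly convex cost $\frac12\E_t[\lambda\int_t^1|u|^2ds+|X(1)|^2]$. The equation and an initial state determine two sets of weights $\lambda>0$: those with no open-loop equilibrium control, and those with more than one. We prove that the pairs which occur are exactly the disjoint pairs formed by a bounded $G_\delta$ set and a bounded $F_\sigma$ set. One fixed, large, finite dimension suffices for all of them. The sets of weights with no closed-loop representation are exactly the bounded $G_\delta$ sets. Rational data give exactly the effective pairs. For instance, there are rational data for which a weight in $(0,1)$ admits an equilibrium if and only if it is rational. As an application, existence and uniqueness of equilibria are undecidable for one fixed equation and initial state, the only input being a rational weight.
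\end{abstract}

\section{Introduction}

Let $W$ be a scalar Brownian motion, $\F=\{\cF_t\}$ its augmented filtration, and $\E_t=\E[\,\cdot\,|\cF_t]$. T.~Wang \cite{Wang} studied the conditional mean-field stochastic differential equation (SDE)
\begin{equation}\label{gen-state}
dX=\big[AX+\wt A\E_tX+Bu+\wt B\E_tu+b_0\big]ds+\big[CX+\wt C\E_tX+Du+\wt D\E_tu+b_1\big]dW(s)
\end{equation}
on $[t,T]$, with state in $\R^n$, control in $\R^m$, and cost
\begin{equation}\label{gen-cost}
\begin{aligned}
J(u;t,X(t))={}&\frac12\E_t\Big\{\int_t^T\big[\langle QX,X\rangle+\langle\wt Q\E_tX,\E_tX\rangle+\langle Ru,u\rangle+\langle\wt R\E_tu,\E_tu\rangle\big]ds\\
&+\langle GX(T),X(T)\rangle+\langle\wt G\E_tX(T),\E_tX(T)\rangle\Big\}+\langle\gamma_1X(t)+\gamma_2,\E_tX(T)\rangle .
\end{aligned}
\end{equation}
Optimal controls for this problem are time inconsistent, so one looks for equilibrium controls. Theorem 3.1 of \cite{Wang} describes the open-loop equilibrium controls by a first-order and a second-order condition. Theorem 3.2 there describes their closed-loop representations by a non-symmetric Riccati system. Theorem 4.1 there gives uniqueness when such a representation exists and a matrix built from the Riccati solution is uniformly positive.

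These results do not say for which coefficients the equations have solutions. One would like to replace their hypotheses by conditions on the data, at least for constant coefficients and a uniformly convex cost. We test this possibility on the following case of (\ref{gen-state})--(\ref{gen-cost}), in which $T=1$, $\wt B=-B$, and $B,\wt C,D$ are constant matrices:
\begin{equation}\label{model}
\left\{\begin{aligned}
&dX=B(u-\E_tu)\,ds+(\wt C\E_tX+Du)\,dW(s),\qquad s\in[t,1],\\
&J(u;t,X(t))=\frac12\E_t\Big[\lambda\int_t^1|u(s)|^2ds+|X(1)|^2\Big].
\end{aligned}\right.
\end{equation}
For every $\lambda>0$ and every initial pair, the cost is uniformly convex in $u$ and has a unique minimizer. The time inconsistency comes entirely from the mean-field terms in the state equation.

\medskip
\noindent{\bf Problem (W).} Fix the state equation and the initial state. Let $\Lambda_0$ be the set of $\lambda>0$ with no open-loop equilibrium control, and $\Lambda_\infty$ the set of $\lambda>0$ with more than one (hence infinitely many). Which pairs $(\Lambda_0,\Lambda_\infty)$ are possible?
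\medskip

For state equations without mean-field terms, Hu, Jin and Zhou \cite{HJZ1,HJZ2} characterized open-loop equilibria and proved existence and uniqueness results for a scalar state. Yong \cite{Yong} derived a non-symmetric Riccati system for a vector state. In discrete time, Ni, Zhang and Krstic \cite{NZK} gave necessary and sufficient conditions in terms of difference equations. Closed-loop equilibrium strategies are a different notion. They are constructed under positivity assumptions in \cite{Yong,WY}, and \cite{CLW} has an infinite-horizon example with no time-invariant linear one. The set $\Lambda_\infty$ is related to Peng's eigenvalue problem for stochastic Hamiltonian systems \cite{Peng,JW}, where in the scalar case the eigenvalues form a sequence. We know of no earlier description of the possible exceptional sets in a finite-dimensional equilibrium problem. We prove the following.

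$\bullet$ The answer to Problem (W) is: all disjoint pairs in which $\Lambda_0$ is a bounded $G_\delta$ set and $\Lambda_\infty$ is a bounded $F_\sigma$ set. All occur for (\ref{model}) with real coefficients in one fixed dimension. No other pair occurs for (\ref{gen-state})--(\ref{gen-cost}) with $R$ replaced by $R+\lambda I$, under the standing hypothesis (H1) of \cite{Wang} (Theorem \ref{main}).

$\bullet$ The sets of weights for which (\ref{model}) has no closed-loop representation are exactly the bounded $G_\delta$ sets. At the other weights there may be a continuum of bounded representations, although the second-order condition holds strictly (Theorem \ref{closed}).

$\bullet$ Rational data in (\ref{model}) give exactly the effective pairs (Theorem \ref{effective}). Existence and uniqueness are undecidable for one fixed rational equation and initial state (Corollary \ref{undec}). So the hypotheses of \cite{Wang} cannot be replaced by a necessary and sufficient condition that an algorithm could check.

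The proof makes the equilibrium feedback trace, in finite time, a whole trajectory of a polynomial differential equation that depends on $\lambda$. The asymptotic behavior of this trajectory decides whether the control is square integrable.

Section 2 fixes definitions and notation. Section 3 contains the construction and the two characterizations. Section 4 treats rational data, and Section 5 records what is left open.

\section{Preliminaries}

For the general problem we use the hypothesis of \cite{Wang}.

\medskip
\noindent{\bf (H1)} The matrices in (\ref{gen-state})--(\ref{gen-cost}) are deterministic, measurable and bounded, and those in (\ref{gen-cost}) are symmetric. Also $\gamma_1\in\R$, $\gamma_2\in\R^n$, and $b_0,b_1$ are adapted with $\E(\int_0^T|b_0|ds)^2+\E\int_0^T|b_1|^2ds<\infty$.
\medskip

We write $L^2_\F$ for the Hilbert space of adapted square integrable processes on $[0,T]$, of any dimension. Equalities in it hold $dt\otimes d\mathbb P$-a.e. The coordinate vectors are $e_i$, and $0\in\N$. Given $x\in\R^n$ and $u\in L^2_\F$, let $\cX$ solve the equation obtained from (\ref{gen-state}) by deleting every $\E_t$, with $\cX(0)=x$. The first two definitions are those of \cite{Wang}.

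\begin{definition}
A process $u\in L^2_\F$ is an \emph{open-loop equilibrium control} (briefly, an \emph{equilibrium}) at $x$ if, for all $t\in[0,T)$ and all square integrable $\cF_t$-measurable $v$,
$$\liminf_{\e\downarrow0}\e^{-1}\big[J(u+v1_{[t,t+\e)};t,\cX(t))-J(u;t,\cX(t))\big]\ge0\quad\text{a.s.}$$
\end{definition}

\begin{definition}
A \emph{closed-loop representation} is a pair $(\Theta,\varphi)\in L^2(0,T;\R^{m\times n})\times L^2_\F$ such that $u=\Theta\cX+\varphi$ defines an equilibrium at every $x$.
\end{definition}

\begin{definition}
A subset of $\R$ or $\R^2$ is \emph{effectively $F_\sigma$} if its complement is $\bigcap_j\bigcup_l O_{jl}$, where $O_{jl}$ is an open ball whose center $o_{jl}$ and radius $r_{jl}\ge0$ are rational and computable from $(j,l)\in\N^2$.
\end{definition}

Under (H1), replace $R$ by $R+\lambda I$. Theorem 3.1 of \cite{Wang} then says that $u$ is an equilibrium at $x$ if and only if two conditions of the following form hold:
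\begin{equation}\label{wang}
\lambda I+\Sigma(s)\ge0\ \text{ a.e.},\qquad \lambda u+\cK u=f .
\end{equation}
Here $\Sigma$ is a bounded symmetric matrix function and $f\in L^2_\F$. The operator $\cK$ is bounded on $L^2_\F$, being composed of solution maps of linear forward and backward SDEs with bounded coefficients. None of $\Sigma,\cK,f$ depends on $\lambda$. We use (\ref{wang}) only for the necessity part of Theorem \ref{main}.

Put
$$\tau=T-t,\qquad (Sg)(t)=\int_0^tg\,dW,\qquad(\cI f)(t)=\int_t^Tf(s)\,ds .$$
The operator $S$ acts componentwise on $L^2_\F$, and $S^*$ is its adjoint. By martingale representation and the It\^o isometry,
\begin{equation}\label{mart}
\int_0^Tg\,ds=\E\int_0^Tg\,ds+\int_0^TS^*g\,dW .
\end{equation}
For deterministic $f\in L^2(0,T)$, the isometry and Fubini's theorem give
\begin{equation}\label{rules}
S^*f=0,\qquad S^*(fSg)=(\cI f)g,\qquad\text{in particular}\quad S^*S=\tau .
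\end{equation}
Finally, for $K>0$ and $t_1\in[0,T]$,
\begin{equation}\label{weights}
\begin{aligned}
\E\int_0^Te^{-Kt}|Sg|^2dt&\le K^{-1}\E\int_0^Te^{-Kt}|g|^2dt,\\
\E\int_{t_1}^Te^{Kt}|S^*g|^2dt&\le K^{-1}\E\int_{t_1}^Te^{Kt}|g|^2dt .
\end{aligned}
\end{equation}
The first estimate follows from the isometry. The second follows by duality, because $S$ preserves the processes that vanish on $[0,t_1]$.

\section{Characterizations of the exceptional weights}

\subsection{Some preparatory lemmas}

We begin with the first-order condition for (\ref{model}), which has a short direct proof.

\begin{lemma}\label{foc}
For problem (\ref{model}), $u$ is an equilibrium at $x$ if and only if
\begin{equation}\label{eq-foc}
\lambda u+D^\top(Du+\wt C\cX+BS^*u)=0,\qquad\text{where}\quad\cX=x+S(\wt C\cX+Du).
\end{equation}
\end{lemma}

\begin{proof}
The solution of (\ref{model}) starting from $(t,\cX(t))$ satisfies $\E_tX(s)=\cX(t)=\E_t\cX(s)$. By (\ref{mart}),
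$$X(1)=\cX(t)+\int_t^1\big[Du+\wt C\cX(t)+BS^*u\big]dW .$$
Adding $v1_{[t,t+\e)}$ to $u$ leaves $u-\E_tu$ unchanged, so it adds $Dv[W(t+\e)-W(t)]$ to $X(1)$. Let $H$ be the left side of the first equation in (\ref{eq-foc}). The cost changes by
$$\frac\e2\big(\lambda|v|^2+|Dv|^2\big)+\Big\langle v,\E_t\int_t^{t+\e}H\,ds\Big\rangle .$$
Hence $H=0$ is sufficient. Conversely, by Lebesgue's differentiation theorem for $L^2(\Omega)$-valued functions, $\e^{-1}\E_t\int_t^{t+\e}Hds\to H(t)$ in $L^2(\Omega)$ for a.e.\ $t$. The convergence is almost sure along a sequence. Taking $v=-(\lambda+\|D\|^2)^{-1}H(t)$ shows that an equilibrium has $H(t)=0$.
\end{proof}

Most of our work concerns an auxiliary equation. For $E,F\in\R^{N\times N}$ and $\xi\in\R^N$, it is
\begin{equation}\label{aux}
Z=E(\xi+SZ)+FS^*Z\quad\text{on }[0,T],\qquad Z\in L^2_\F .
\end{equation}
A \emph{feedback} for (\ref{aux}) is a bounded deterministic matrix function $\Gamma$ such that, for every $\xi$, the unique solution of $Z=\Gamma(\xi+SZ)$ solves (\ref{aux}). The next lemma turns an affine parameter in $E,F$ into the control weight of a fixed state equation.

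\begin{lemma}\label{realize}
Let $E(\lambda),F(\lambda)\in\R^{N\times N}$ be affine in $\lambda$, let $L\ge1$ be an integer, and put
$$\gamma(\lambda)=\frac{(L+1)(L+4)}{(\lambda+1)(\lambda+4)},\qquad \Pi x=x_1+\tfrac12x_2-x_3\quad\text{for }x=(x_1,x_2,x_3)\in(\R^N)^3 .$$
There are $B,\wt C,D$, independent of $\lambda$, with $n=3N$ and $m=2N$, such that the following holds for all $\lambda>0$ and all $x$. The equilibria of (\ref{model}) at $x$ are in bijection with the solutions of (\ref{aux}) for $E(\lambda)$, $F(\lambda)$, $T=\gamma(\lambda)^2$ and $\xi=\gamma(\lambda)\Pi x$. Under this bijection, a feedback gives a closed-loop representation $(\Theta,0)$ with bounded $\Theta$. If $E,F$ have rational coefficients, then $B,\wt C,D$ are rational.
\end{lemma}

\begin{proof}
Partial fractions give constant matrices $B_i,C_i$ with
$$\gamma E=-\sum_{i=1}^2\frac{i\,C_i}{\lambda+i^2},\qquad \gamma F=-\sum_{i=1}^2\frac{i\,B_i}{\lambda+i^2}.$$
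For $u=(u_1,u_2)$ write $Z=u_1+u_2$, and define
$$Du=(u_1,2u_2,0),\qquad Bu=(B_1Z,B_2Z,0),\qquad \wt Cx=\big(C_1\Pi x,\ C_2\Pi x,\ (C_1+\tfrac12C_2)\Pi x\big).$$
Then $\Pi\wt C=0$ and $\Pi Du=Z$, so $\Pi\cX=\Pi x+SZ$. Condition (\ref{eq-foc}) becomes
\begin{equation}\label{ui}
(\lambda+i^2)u_i=-i\big[C_i(\Pi x+SZ)+B_iS^*Z\big],\qquad i=1,2 .
\end{equation}
It implies $Z=\gamma[E(\Pi x+SZ)+FS^*Z]$ on $[0,1]$. Conversely, if $Z$ solves this equation, then (\ref{ui}) defines $u_1,u_2$ with sum $Z$.

Now pass to $Z(\cdot/\gamma^2)$ and the Brownian motion $\gamma W(\cdot/\gamma^2)$ on $[0,\gamma^2]$. This turns $\gamma S,\gamma S^*$ into $S,S^*$ and gives the bijection. A feedback yields $Z=\Gamma_1\Pi\cX$ on $[0,1]$ with $\Gamma_1$ bounded and independent of $x$. Then $S^*Z=(\cI\Gamma_1)Z$ by (\ref{rules}), and (\ref{ui}) reads $u=\Theta\cX$ with bounded $\Theta$.
\end{proof}

Note that $T>1$ exactly when $\lambda<L$, and $T=1$ exactly when $\lambda=L$.

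Although there is only one Brownian motion, products of $S$ and $\tau$ supply many operators with orthogonal ranges. Set
$$V_0=S^2\tau-\tau S^2,\qquad V_1=S^2\tau-2S\tau S+\tau S^2,\qquad V_w=V_{w_1}\cdots V_{w_\ell}\quad(w\in\{0,1\}^\ell).$$
Each monomial of $V_w$ has $2\ell$ factors $S$ and $\ell$ factors $\tau$. As $\tau=S^*S$, it is a word of length $4\ell$ in the letters $S,S^*$.

\begin{lemma}\label{orth}
Let $k=4\ell$. There are rational $c_w>0$ such that, for scalar $g,h\in L^2_\F$ and $w,w'\in\{0,1\}^\ell$,
\begin{equation}\label{iso}
\E\big[V_wg(t)\,V_{w'}h(t)\big]=1_{\{w=w'\}}\,c_w\int_0^t\frac{(t-r)^{k-1}}{(k-1)!}\,\E[g(r)h(r)]\,dr .
\end{equation}
Consequently $V_w^*fV_{w'}=1_{\{w=w'\}}c_w\,\cI^kf$ for bounded deterministic $f$, where functions act by multiplication.
\end{lemma}

\begin{proof}
We have $V_ig(t)=\int_0^t\int_0^s\phi_i\,g(r)\,dW(r)dW(s)$ with $\phi_0=t-r$ and $\phi_1=2s-r-t$. Moreover $\int_r^t\phi_i\phi_j\,ds=1_{\{i=j\}}3^{-i}(t-r)^3$. The isometry gives (\ref{iso}) for $\ell=1$, and iteration gives it for all $\ell$. For the last assertion, multiply (\ref{iso}) by $f(t)$ and integrate over $[0,T]$.
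\end{proof}

We next encode a set of parameters $\mu\in\R^2$ in a polynomial differential equation. Call a function $f(\sigma,\mu)$ on $[0,\infty)\times\R^2$ \emph{generable} if it is a component of a solution of
$$dY/d\sigma=P(Y,\mu),\qquad Y(0)=Y^0,$$
defined for all $\sigma\ge0$ and all $\mu$. Here $Y^0$ is a fixed rational vector, and $P$ is a polynomial map with rational coefficients which is affine in $\mu$.

Rational constants and $\sigma$ are generable, and so are sums and products of generable functions. If $f$ is generable and $f(0,\cdot)=0$, then $e^f$, $\sin f$ and $\arctan f$ are generable. If also $f>-1$, so are $1/(1+f)$ and $\log(1+f)$. In each case one adjoins the new function to the system, with $\cos f$, $1/(1+f^2)$ or $1/(1+f)$ where needed.

We use Matiyasevich's single-fold representation theorem \cite{Mat} (see also \cite{JM}) in the following form.

\medskip
\noindent{\bf (M)} \emph{For every recursively enumerable $\cT\subset\N^a$ there are $r\ge a$ and an integer polynomial $U$ such that projection on the first $a$ coordinates maps $\{x\in\N^r:U(x,2^x)=0\}$ bijectively onto $\cT$. Here $2^x=(2^{x_1},\dots,2^{x_r})$.}

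\begin{lemma}\label{search}
Let $\cE\subset\R^2$ be effectively $F_\sigma$. There is a generable $\Phi\ge0$ with $\Phi(0,\cdot)=0$ such that
$$\liminf_{\sigma\to\infty}\Phi(\sigma,\mu)\ge9\quad\text{if }\mu\in\cE,\qquad\liminf_{\sigma\to\infty}\Phi(\sigma,\mu)\le\tfrac19\quad\text{if }\mu\notin\cE .$$
\end{lemma}

\begin{proof}
\emph{Step 1: rational approximations of $\mu$.} The functions
$$\psi_j(\mu)=\min_{i\le j}\sum_{l\ge0}2^{-l-1}\min\big\{1,(r_{il}-|\mu-o_{il}|)^+\big\}$$
are $1$-Lipschitz, take values in $[0,1]$, and are nonincreasing in $j$. Also $\mu\in\cE$ if and only if $\psi_j(\mu)=0$ for all large $j$. Their values at rational points can be computed to any precision. Hence the set $\cT$ of integer triples $(j,h,c)$, with $j\ge0$, $h\ge1$, $c\in\mathbb Z^2$ and
$$10<h\,\psi_j(c/h)<14,$$
is recursively enumerable.

If $\psi_j(\mu)>0$, choose $h$ with $11<h\psi_j(\mu)\le12$ and $c$ with $|h\mu-c|\le1$. Then $(j,h,c)\in\cT$. So for $\mu\notin\cE$, infinitely many triples in $\cT$ satisfy $|h\mu-c|\le1$. On the other hand, $(j,h,c)\in\cT$ and $|h\mu-c|\le9$ imply $1<h\psi_j(\mu)<23$. So for $\mu\in\cE$, only finitely many triples in $\cT$ satisfy $|h\mu-c|\le9$.

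Regard $\cT$ as a subset of $\N^6$ by recording the positive and negative parts of $c_1,c_2$, and take $U,r$ from (M). Put $\Delta(x,\mu)=\frac19|x_2\mu-(x_3-x_4,\,x_5-x_6)|^2$. Call $\bar x\in\N^r$ a \emph{root} if $U(\bar x,2^{\bar x})=0$. If $\mu\notin\cE$, infinitely many roots have $\Delta\le1/9$. If $\mu\in\cE$, only finitely many have $\Delta\le9$, because the projection in (M) is injective.

\emph{Step 2: a curve that finds the roots.} For $1\le i\le r$ let $\vartheta_i(\sigma)=e^{2i\sigma^2}-1$ and $x_i(\sigma)=\sigma\sin^2\vartheta_i(\sigma)$. With $x=x(\sigma)$, define
$$\Phi_0(\sigma,\mu)=(e^{\sigma^2}-1)\Big[U(x,2^x)^2+\Big(\sigma-\sum_ix_i\Big)^2+\sum_i\sin^2(\pi x_i)\Big]+\Delta(x,\mu).$$
Fix $\mu$. On $[0,\sigma+1]^r$, the functions $U(x,2^x)$ and $\Delta$ and their gradients are bounded by $e^{O(\sigma)}$.

Suppose $\Phi_0\le9-\e$ along a sequence $\sigma\to\infty$. Then $x(\sigma)$ is within $O(e^{-\sigma^2/2})$ of some $\bar x\in\N^r$, and $\sum\bar x_i=\sigma+o(1)$. The integer $U(\bar x,2^{\bar x})$ is $o(1)$, so it eventually vanishes. Also $\Delta(\bar x,\mu)\le9$ eventually. This gives infinitely many roots with $\Delta\le9$, so $\mu\notin\cE$.

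Now let $\mu\notin\cE$, and take a root $\bar x$ with $\Delta\le1/9$ and $M=\sum\bar x_i$ large. For $\sigma\ge M$ we have $\vartheta_i'\ge\pi e^{2iM^2}$. Starting with $\sigma_0=M$, we can therefore choose successively
$$\sigma_i\in[\sigma_{i-1},\,\sigma_{i-1}+e^{-2iM^2}]\quad\text{with}\quad\sin^2\vartheta_i(\sigma_i)=\bar x_i/M .$$
Then $\sigma_r-\sigma_i\le re^{-2(i+1)M^2}$, while $\vartheta_i'=O(Me^{2iM^2})$ on $[M,\sigma_r]$. Thus
$$|\sigma_r-M|+|x(\sigma_r)-\bar x|=O(M^2e^{-2M^2}).$$
The square bracket in $\Phi_0(\sigma_r,\mu)$ is at most $e^{-4M^2+O(M)}$, so $\Phi_0(\sigma_r,\mu)\le1/9+o(1)$. Hence $\Phi_0$ has the required lower limits.

\emph{Step 3: rational data.} Put $g=1-e^{-2\sigma^2}$. Define $\Phi$ by replacing $\pi$, $2^{x_i}$ and $\mu$ in $\Phi_0$ by $4\arctan g$, $\exp(x_i\log(1+g))$ and $g\mu$. Then $\Phi\ge0$, $\Phi(0,\cdot)=0$, and $|\Phi-\Phi_0|\le e^{-\sigma^2+O(\sigma)}$. The components of $g\mu$ are generable, since $(g\mu)'=4\sigma(1-g)\mu$. The closure properties above show that $\Phi$ is generable.
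\end{proof}

\begin{lemma}\label{ode}
Let $\cE\subset\R^2$ be effectively $F_\sigma$. There are $d\ge2$, $\eta^0\in\Q^d$ and a rational polynomial map $p(\eta,\mu)$, affine in $\mu$, with these properties.

{\rm(i)} $p(ae_d,\mu)=0$ for all $a\in\R$ and all $\mu$.

{\rm(ii)} For each $\mu$, the solution of $d\eta/ds=p(\eta,\mu)$, $\eta(0)=\eta^0$, exists and is bounded on $[0,\infty)$.

{\rm(iii)} If $\mu\in\cE$, then $e^s\eta_1(s)$ is bounded. If $\mu\notin\cE$, then $\int_0^\infty e^s\eta_1(s)^2ds=\infty$.
\end{lemma}

\begin{proof}
The function $\phi=\Phi/(1+\Phi)\in[0,1)$ is generable. Let it be the first component of $Y$, where $Y'=P(Y,\mu)$ and $P$ has degree at most $\nu_0$ in $Y$. The variables $\kappa=(1+|Y|^2)^{-1}$ and $\chi=\kappa Y$ are bounded, and $\widehat P=\kappa^{\nu_0}P(\chi/\kappa,\mu)$ is a polynomial in $(\chi,\kappa,\mu)$.

Change time by $\log(1+s)=\int_0^\sigma\kappa^{-\nu_0}d\sigma'$, which defines a bijection of $[0,\infty)$. Put $\varrho=1/(1+s)$ and $\eta_1=\exp(-2(1+s)\phi)$. With derivatives taken in $s$,
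$$\begin{gathered}
\eta_1'=-2\eta_1(\phi+\widehat P_1),\qquad\varrho'=-\varrho^2,\qquad\phi'=\varrho\widehat P_1,\\
\chi'=\varrho\big(\kappa\widehat P-2\langle\chi,\widehat P\rangle\chi\big),\qquad\kappa'=-2\varrho\kappa\langle\chi,\widehat P\rangle .
\end{gathered}$$
The vector $\eta=(\eta_1,\varrho,\phi,\chi,\kappa)$ is bounded, and its initial value is rational and independent of $\mu$. All right sides vanish when $\eta_1=\varrho=0$. This proves (i) and (ii).

If $\mu\in\cE$, then $\liminf\phi\ge9/10$, so $\eta_1\le e^{-s}$ for large $s$. If $\mu\notin\cE$, then $\liminf\phi\le1/10$, so $\eta_1(s_j)\ge e^{-(1+s_j)/4}$ along a sequence $s_j\to\infty$. Since $\eta_1'/\eta_1$ is bounded, $\int_{s_j}^{s_j+1}e^s\eta_1^2ds\to\infty$.
\end{proof}

\begin{remark}
Detecting integer roots with sines along an oscillating curve is Richardson's idea \cite{Rich}. Undecidability for polynomial differential equations is studied in \cite{GBC}, and stereographic compactification is used for Turing complete polynomial fields in \cite{CMP}. The kernels in Lemma \ref{orth} are the first two Legendre polynomials on $[r,t]$, up to scaling. The passage from two operators to words imitates Cuntz's isometries \cite{Cuntz}.
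\end{remark}

\subsection{The case of open-loop equilibria}

The following proposition is the main step.

\begin{proposition}\label{key}
Let $\cE\subset\R^2$ be effectively $F_\sigma$. There are square matrices $E(\mu),F(\mu)$, affine in $\mu$ with rational coefficients, for which (\ref{aux}) behaves as follows.

{\rm(a)} If $T<1$, or if $T=1$ and $\mu\in\cE$, there is a feedback, and every $\xi$ has exactly one solution.

{\rm(b)} If $T>1$ and $\mu\in\cE$, there is a continuum of feedbacks giving distinct solutions at $\xi=e_1$, and every $\xi$ has infinitely many solutions.

{\rm(c)} If $T\ge1$ and $\mu\notin\cE$, then $\xi=e_1$ has no solution, and $\xi=0$ has only the zero solution.

\noindent There is a second pair $E'(\mu),F'(\mu)$ of the same kind with the following property.

{\rm(d)} For $\xi=e_1$ there is exactly one solution if $T<1$ or $\mu\in\cE$, and none otherwise.
\end{proposition}

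\begin{proof}
\emph{Step 1: a deterministic integral equation.} Take $p,\eta$ from Lemma \ref{ode}, and let $\nu\ge1$ bound the degree of $p$ in $\eta$. Fix $\ell$ so large that $(4\ell\nu+2)^d\le2^\ell$, and put $k=4\ell$. For $a\in\R$ define a bounded function of $\tau\ge0$ by
$$y=\eta(-\log(1-\tau))\quad\text{if }\tau<1,\qquad y=ae_d\quad\text{if }\tau\ge1 .$$
On both sides of $\tau=1$ it satisfies $(1-\tau)\,dy/d\tau=p(y,\mu)$. Let $\partial=p(y,\mu)\cdot\nabla_y$ act on polynomials in $y$. For $\tau\ne1$ and $1\le j\le k$, induction gives
\begin{equation}\label{deriv}
\frac{d^j}{d\tau^j}\big[(1-\tau)^ky_i\big]=(1-\tau)^{k-j}\,(\partial-k+j-1)\cdots(\partial-k)\,y_i .
\end{equation}
The derivatives of order less than $k$ tend to zero at $\tau=1$ from both sides, and the $k$-th derivative is bounded. Taylor's formula at $\tau=0$ therefore holds across $\tau=1$. With $\tau=T-t$, it reads
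\begin{equation}\label{volterra}
(1-\tau)^ky_i=\rho_i+\cI^k\big[q_i(y)\big],\qquad q_i=(\partial-1)\cdots(\partial-k)y_i ,
\end{equation}
where $\rho_i$ is the Taylor polynomial of degree less than $k$.

The polynomials $\rho_i,q_i$ have rational coefficients and do not depend on $a$ or $T$. By (\ref{deriv}), the coefficient of $\tau^j$ in $\rho_i$ has degree at most $j$ in $\mu$. Also $q_i=\sum_{|\beta|\le k\nu}q_{i\beta}(\mu)y^\beta$ with $\deg q_{i\beta}\le k$.

Let $\omega=y_1/(1-\tau)$, which vanishes for $\tau>1$. Lemma \ref{ode}(iii) says that
\begin{equation}\label{omega}
\omega\text{ is bounded if }\mu\in\cE,\qquad\int_0^1\omega^2d\tau=\infty\text{ if }\mu\notin\cE .
\end{equation}

\emph{Step 2: a linear stochastic system.} Let $\cA=\{\alpha\in\N^d:1\le|\alpha|\le k\nu+1\}$. For $\alpha\in\cA$, let $i(\alpha)$ be the least $i$ with $\alpha_i>0$, and put $\alpha^-=\alpha-e_{i(\alpha)}$. Every $\beta$ with $|\beta|\le k\nu$ is of the form $\alpha^-$, namely for $\alpha=\beta+e_1$.

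By the choice of $\ell$, we can assign distinct words in $\{0,1\}^\ell$ to the elements of $\cA$. Write $V_\alpha,c_\alpha$ for the corresponding operators and constants. Consider the following system for scalar processes $z_\circ$, $z_0$, $z_\alpha$ $(\alpha\in\cA)$ and $z_*$ in $L^2_\F$:
\begin{align}
z_\circ&=0,\qquad z_0=Sz_\circ+\sum_{\alpha\in\cA}V_\alpha z_{\alpha^-},\label{s1}\\
(1-\tau)^kz_\alpha&=\rho_i\,z_{\alpha^-}+c_\alpha^{-1}V_\alpha^*\sum_{|\beta|\le k\nu}q_{i\beta}(\mu)z_\beta,\qquad i=i(\alpha),\label{s2}\\
(1-\tau)z_*&=z_{e_1}.\label{s3}
\end{align}
The index of $z_0$ is the zero multi-index. We call these the \emph{main} unknowns. The system is designed to have solutions with $z_\alpha=y^\alpha z_0$.

\emph{Step 3: reduction to (\ref{aux}).} We use Higman's linearization trick \cite{Hig}. Expand the system, writing each $\tau$ as $S^*S$. The terms without a letter $S$ or $S^*$ have rational coefficients independent of $\mu$. They form a unit triangular matrix if we list $z_\circ,z_0$, then the $z_\alpha$ by increasing $|\alpha|$, then $z_*$.

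Every other term has the form $c(\mu)L_j\cdots L_1g_0$. Here $j\ge1$, $L_i\in\{S,S^*\}$, $g_0$ is a main unknown, and $c$ is a rational monomial. Its degree is at most $j$, by Step 1 and because the words of $V_\alpha^*$ have length $k$. Factor $c=c^{(1)}\cdots c^{(j)}$ with rational affine $c^{(i)}$. Introduce for this term its own chain of unknowns
$$g_i=c^{(i)}L_ig_{i-1},\qquad1\le i\le j,$$
and replace the term by $g_j$.

The vector $Z$ of all unknowns now satisfies $M_0Z=E_0(\mu)SZ+F_0(\mu)S^*Z$. The matrices $E_0,F_0$ are affine, and $M_0$ is rational, constant and invertible (it is unit triangular if the chains are listed first). Set $E=M_0^{-1}E_0$ and $F=M_0^{-1}F_0$, and renumber so that $z_\circ$ is the first component.

With these matrices, (\ref{aux}) is the same system, except that each chain step with letter $S$ receives an additive constant from $\xi$. If this $S$ belongs to a factor $\tau=S^*S$, the next step removes the constant, by (\ref{rules}). The remaining letters $S$, which we call \emph{free}, occur only in (\ref{s1}). Eliminating the chains, we find that (\ref{aux}) is equivalent to (\ref{s2}), (\ref{s3}) and
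\begin{equation}\label{s1xi}
z_\circ=0,\qquad z_0=f_\xi+\sum_{\alpha\in\cA}V_\alpha z_{\alpha^-}.
\end{equation}
Here $f_\xi$ does not depend on the unknowns. It is a linear combination of processes $\tau^{i_0}S\tau^{i_1}\cdots S\tau^{i_j}1$ with $0\le j<2\ell$. Moreover $f_\xi=0$ for $\xi=0$, and $f_\xi=1$ for $\xi=e_1$.

\emph{Step 4: the form of the solutions.} Let $f$ be bounded and deterministic. Each monomial of $V_\alpha^*$ is a product of factors $\tau$ and of $2\ell$ factors $S^*$. So (\ref{rules}) gives $V_\alpha^*(ff_\xi)=0$. By Lemma \ref{orth}, equation (\ref{s1xi}) then implies
$$V_\alpha^*(fz_0)=c_\alpha(\cI^kf)\,z_{\alpha^-}.$$
Put $\delta_\beta=z_\beta-y^\beta z_0$, so that $\delta_0=0$. Take $f=q_i(y)$ and use (\ref{volterra}). Given (\ref{s1xi}), equation (\ref{s2}) is equivalent to
\begin{equation}\label{delta}
(1-\tau)^k(\delta_\alpha-y_i\delta_{\alpha^-})=c_\alpha^{-1}V_\alpha^*\sum_{|\beta|\le k\nu}q_{i\beta}(\mu)\delta_\beta,\qquad i=i(\alpha).
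\end{equation}

Let $t_0=(T-1)^+$ and $t_1\in(t_0,T)$. On $[t_1,T]$ the function $1-\tau$ is bounded away from zero. Induction on $|\alpha|$ bounds $|\delta_\alpha|$ there by a constant times $\sum_{\alpha',\beta}|V^*_{\alpha'}\delta_\beta|$. The second estimate in (\ref{weights}), with $K$ large, forces $\delta=0$ on $[t_1,T]$. So every solution satisfies
\begin{equation}\label{rigid}
z_\alpha=y^\alpha z_0\quad(\alpha\in\cA),\qquad z_*=\omega z_0
\end{equation}
on $(t_0,T]$.

In the other direction, the first estimate in (\ref{weights}) shows by contraction that
\begin{equation}\label{forward}
z_0=f_\xi+\sum_{\alpha\in\cA}V_\alpha\big(y^{\alpha^-}z_0\big)
\end{equation}
has exactly one solution in $L^2_\F$. Suppose that $T<1$ or $\mu\in\cE$, so that $\omega$ is bounded on $[0,T]$. Put $z_\circ=0$ and define $z_\alpha,z_*$ by (\ref{rigid}) on all of $[0,T]$. Then (\ref{s1xi}), (\ref{delta}) and (\ref{s3}) hold. We denote the resulting solution of (\ref{aux}) by $Z^{a,\xi}$.

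\emph{Step 5: for fixed $a$, the solutions $Z=Z^{a,\xi}$ come from a feedback.} Put $\zeta=\xi+SZ$. For a set $\cJ$ of components, let $\cM(\cJ)$ consist of the combinations of $\zeta_j$, $j\in\cJ$, with bounded deterministic coefficients independent of $\xi$. Call $\cJ$ \emph{closed} if $Z_j\in\cM(\cJ)$ for every $j\in\cJ$. We must show that the set of all components is closed.

Let $\cJ_0$ consist of the main unknowns and the chains of (\ref{s1}). In these chains, a step with letter $S$ gives an element of $\cM(\cJ_0)$. A step with letter $S^*$ completes a factor $\tau$, so it gives $g_i=c^{(i)}c^{(i-1)}\tau g_{i-2}$. Each of these chains contains a free $S$, so its last element lies in $\cM(\cJ_0)$. Hence $z_0\in\cM(\cJ_0)$. By (\ref{rigid}) all main unknowns lie in $\cM(\cJ_0)$, and then so do all elements of these chains. Thus $\cJ_0$ is closed.

If $\cJ$ is closed, then $S^*$ preserves $\cM(\cJ)$, because $S^*(f\zeta_j)=(\cI f)Z_j$. Adjoining a chain element whose predecessor is in $\cJ$ therefore gives a closed set. Finitely many such steps exhaust the components.

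\emph{Step 6: proof of (a) and (b).} If $T\le1$, then $t_0=0$, and (\ref{rigid}) and (\ref{forward}) determine the solution. This proves (a).

Let $T>1$ and $\mu\in\cE$. For $\xi=e_1$ we have $\E z_0=1$, so $Z^{a,e_1}$ has $\E z_{e_d}=a$ on $[0,t_0)$. Different values of $a$ thus give different solutions. Their differences solve (\ref{aux}) with $\xi=0$ and can be added to any solution. This proves (b).

\emph{Step 7: proof of (c).} For $\xi=e_1$, a solution would have $\E z_0=1$ by (\ref{s1xi}). Then $\E z_*=\omega$ on $(t_0,T]$, which contradicts (\ref{omega}).

For $\xi\in\{0,e_1\}$, equations (\ref{iso}) and (\ref{s1xi}) give
\begin{equation}\label{moment}
\E z_0(t)^2=f_\xi^2+\sum_{\alpha\in\cA}c_\alpha\int_0^t\frac{(t-r)^{k-1}}{(k-1)!}\,\E z_{\alpha^-}(r)^2\,dr
\end{equation}
for the continuous version of $z_0$. This function is bounded and nondecreasing. Now take $\xi=0$. Since $z_*=\omega z_0$ on $(t_0,T]$ and $z_*\in L^2_\F$, (\ref{omega}) forces $\E z_0(t_0)^2=0$. By (\ref{moment}), $z_\beta=0$ on $[0,t_0]$ for all $|\beta|\le k\nu$. Together with (\ref{rigid}), this gives $\delta_\beta=0$ on $[0,T]$ for these $\beta$. Then (\ref{delta}) gives $\delta_\alpha=0$ for all $\alpha\in\cA$. So $z_0$ solves (\ref{forward}) with $f_\xi=0$. Hence $z_0=0$ and $Z=0$.

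\emph{Step 8: proof of (d).} Add the main unknowns $z'_\alpha$ and the equations
\begin{equation}\label{s4}
(1-\tau)z'_\alpha=S^2z_\alpha,\qquad\alpha\in\cA .
\end{equation}
Linearize as in Step 3 to obtain $E',F'$. The vector $\xi=e_1$ does not affect (\ref{s4}). If $T<1$, these equations just define $z'_\alpha$, and (a) applies. If $T\ge1$ and $\mu\notin\cE$, there is no solution, by (c).

Let $T\ge1$ and $\mu\in\cE$. Here $1-\tau=t-t_0$, and
$$\E|S^2z_\alpha(t)|^2=\int_0^t(t-r)\,\E z_\alpha(r)^2dr$$
is nondecreasing. If $z'_\alpha\in L^2_\F$, this expression must vanish at $t_0$, so $z_\alpha=0$ on $[0,t_0]$. Thus (\ref{rigid}) holds on all of $[0,T]$ with $a=0$, and the only candidate is $Z^{0,e_1}$. For that solution, $z_\alpha$ vanishes on $[0,t_0]$ and has bounded second moment by (\ref{moment}). Hence $\E|S^2z_\alpha(t)|^2=O((t-t_0)^2)$, and (\ref{s4}) does define $z'_\alpha\in L^2_\F$.
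\end{proof}

To keep the dimension fixed, we apply the proposition to a single universal set, constructed in the classical way (cf.\ \cite{Mos}). List the bounded rational open intervals as $I_l$, and let $(j,l)\mapsto[j,l]$ be a computable bijection $\N^2\to\N$. Write the points of the Cantor set as $\theta=2\sum_{i\ge0}\theta_i3^{-i-1}$ with $\theta_i\in\{0,1\}$. From $i$ one can compute a finite union $J_i$ of rational open intervals which contains such a $\theta$ exactly when $\theta_i=1$. Then
$$\cU=\R^2\setminus\bigcap_j\bigcup_l\big(I_l\times J_{[j,l]}\big)$$
is effectively $F_\sigma$. The complement of its section $\cU^\theta=\{\lambda:(\lambda,\theta)\in\cU\}$ is $\bigcap_j\bigcup\{I_l:\theta_{[j,l]}=1\}$. So every $F_\sigma$ subset of $\R$ equals some $\cU^\theta$.

\begin{theorem}\label{main}
There are integers $n,m$ such that, for any $\Lambda_0,\Lambda_\infty\subset(0,\infty)$, the following are equivalent.

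{\rm(i)} The sets are disjoint and bounded, $\Lambda_0$ is $G_\delta$, and $\Lambda_\infty$ is $F_\sigma$.

{\rm(ii)} There are $B,D\in\R^{n\times m}$, $\wt C\in\R^{n\times n}$ and $x\in\R^n$ such that problem (\ref{model}) has no equilibrium at $x$ for $\lambda\in\Lambda_0$, infinitely many for $\lambda\in\Lambda_\infty$, and exactly one for every other $\lambda>0$.

{\rm(iii)} The same holds for some initial state and some problem (\ref{gen-state})--(\ref{gen-cost}) satisfying {\rm(H1)}, of any dimensions and horizon, with $R$ replaced by $R+\lambda I$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Apply Proposition \ref{key} to $\cU$. Choose $\theta,\theta'$ with $\cU^\theta=\Lambda_\infty$ and $\cU^{\theta'}=\R\setminus\Lambda_0$, and an integer $L$ with $\Lambda_0\cup\Lambda_\infty\subset(0,L)$. Apply Lemma \ref{realize} to
$$E(\lambda,\theta)\oplus E'(\lambda,\theta'),\qquad F(\lambda,\theta)\oplus F'(\lambda,\theta').$$
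The size of these matrices does not depend on the two sets. Choose a rational $x$ with $\Pi x=(0,e_1)$. Multiplying $\xi$ by $\gamma(\lambda)$ does not change the number of solutions of (\ref{aux}).

By (a)--(c), the first block has infinitely many solutions for $\lambda\in\Lambda_\infty$ and one otherwise. By (d), the second block has none for $\lambda\in\Lambda_0$ and one otherwise. Since the sets are disjoint, (ii) follows.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Disjointness is clear. The first condition in (\ref{wang}) holds on a closed half-line $[\lambda_0,\infty)$, and $\cL_\lambda=\lambda+\cK$ is invertible for large $\lambda$. So both sets are bounded. Let $\cD$ be a countable dense subset of $L^2_\F$. The Riesz representation theorem and the identity $\ker\cL_\lambda=(\operatorname{Ran}\cL_\lambda^*)^\perp$ give
\begin{equation}\label{soft}
\begin{aligned}
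f\in\operatorname{Ran}\cL_\lambda&\iff\exists M\in\N\ \ \forall g\in\cD:\ \ \langle f,g\rangle^2\le M\|\cL_\lambda^*g\|^2,\\
\ker\cL_\lambda\ne\{0\}&\iff\exists h\in\cD\ \ \forall g\in\cD:\ \ \|h-\cL_\lambda^*g\|^2\ge1 .
\end{aligned}
\end{equation}
Each inequality defines a closed set of $\lambda$. Hence the weights with at least one equilibrium form an $F_\sigma$ set, and so do the weights with at least two.
\end{proof}

\begin{remark}
The last implication is general operator theory. Point spectra of bounded operators on a separable Hilbert space are known to be $F_\sigma$ sets, and operators with prescribed point spectrum have been constructed; see \cite{Kal,Nik,Nie}. The new point is that three constant matrices of fixed size already realize everything that (\ref{soft}) permits.
\end{remark}

\begin{remark}
Optimal controls cannot behave in this way. Their first-order condition has a self-adjoint $\cK$, so non-uniqueness occurs for at most countably many $\lambda$. If the other weights are nonnegative, no $\lambda>0$ is exceptional.
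\end{remark}

\subsection{The case of closed-loop representations}

Suppose (\ref{model}) has a closed-loop representation. Condition (\ref{eq-foc}) is linear in $(x,u)$, so by subtracting the equilibrium at $x=0$ we may take $\varphi=0$. For $u=\Theta\cX$, (\ref{rules}) gives $S^*u=(\cI\Theta)(\wt C+D\Theta)\cX$. Also $\E\cX(t)=x$. Hence $(\Theta,0)$ is a closed-loop representation if and only if
\begin{equation}\label{riccati}
\lambda\Theta+D^\top P(\wt C+D\Theta)=0\ \text{ a.e.},\qquad P(t)=I+B\int_t^1\Theta\,ds .
\end{equation}
This is the Riccati equation of (\ref{model}) in implicit form.

\begin{theorem}\label{closed}
A set $\Lambda\subset(0,\infty)$ is the set of weights with no closed-loop representation, for some problem (\ref{model}), if and only if it is a bounded $G_\delta$ set. If $\Lambda\subset(0,L)$ is $G_\delta$ and $L\ge1$ is an integer, one can choose $B,\wt C,D$, of a size independent of $\Lambda$ and $L$, so that:

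{\rm(i)} for $\lambda\in\Lambda$, the initial states with an equilibrium form a proper subspace;

{\rm(ii)} for $\lambda\in(0,L)\setminus\Lambda$, there is a continuum of representations $(\Theta,0)$ with bounded $\Theta$, and every initial state has infinitely many equilibria;

{\rm(iii)} for $\lambda\ge L$, there is such a representation, and every initial state has exactly one equilibrium.
\end{theorem}

\begin{proof}
Choose $\theta$ with $\cU^\theta=\R\setminus\Lambda$, and apply Lemma \ref{realize} to the pair $E(\lambda,\theta),F(\lambda,\theta)$ associated with $\cU$. The initial states with an equilibrium form a subspace by Lemma \ref{foc}. So (i), (ii) and (iii) follow from parts (c), (b) and (a) of Proposition \ref{key}.

Conversely, consider any $B,\wt C,D$. For large $\lambda$, equation (\ref{riccati}) is solvable by contraction on the unit ball of $L^\infty$. So $\Lambda$ is bounded. Suppose $\Theta_j$ solves (\ref{riccati}) with weight $\lambda_j\to\lambda>0$, and $\|\Theta_j\|_{L^2}\le M$. Along a subsequence, $\Theta_j$ converges weakly in $L^2$, and the corresponding $P_j$ converge uniformly. The limit solves (\ref{riccati}) with weight $\lambda$ and has norm at most $M$. Taking the union over $M\in\N$ shows that $(0,\infty)\setminus\Lambda$ is $F_\sigma$.
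\end{proof}

\begin{remark}
For (\ref{model}), the matrix in the second-order condition of \cite{Wang} is $\lambda I+D^\top D\ge\lambda I$. The uniqueness theorem of \cite{Wang} assumes positivity of a different matrix, whose role is played here by $\lambda I+D^\top PD$. Part (ii) shows that this assumption cannot be replaced by the strict second-order condition, even with a uniformly convex cost and a bounded closed-loop representation.
\end{remark}

\section{Undecidability of existence and uniqueness}

Real coefficients entered Section 3 only through $\theta$ and $\theta'$. We now determine what rational coefficients can produce.

\begin{theorem}\label{effective}
A pair of sets $\Lambda_0,\Lambda_\infty\subset(0,\infty)$ occurs in Problem {\rm(W)} for rational $B,\wt C,D,x$, of some dimensions, if and only if the sets are disjoint and bounded, and both $\R\setminus\Lambda_0$ and $\Lambda_\infty$ are effectively $F_\sigma$.
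\end{theorem}

\begin{proof}
For sufficiency, repeat the proof of Theorem \ref{main} with $\theta=\theta'=0$. Take $E,F$ from Proposition \ref{key} for $\Lambda_\infty\times\R$, and $E',F'$ for $(\R\setminus\Lambda_0)\times\R$. All resulting data are rational.

For necessity, only effectiveness remains to be shown. Write (\ref{eq-foc}) as $\cL_\lambda(u,\cX)=f$, where $f=(0,x)$ and
$$\cL_\lambda(u,\cX)=\big(\lambda u+D^\top(Du+\wt C\cX+BS^*u),\ \ \cX-S(\wt C\cX+Du)\big).$$
Let $\cD$ consist of the vectors whose entries are rational combinations of the processes $\tau^{i_0}S\tau^{i_1}\cdots S\tau^{i_j}1$, $j\ge0$. It is dense, by the Wiener chaos expansion and polynomial approximation of the kernels. By (\ref{rules}), $S$ and $S^*$ map $\cD$ computably into itself. Inner products in $\cD$ are integrals of rational polynomials over simplices, so they are computable rational numbers.

The equivalences (\ref{soft}) hold for this $\cL_\lambda$. Each inequality in them is now a non-strict polynomial inequality in $\lambda$ with computable rational coefficients. The open set where it fails is a union of rational intervals that can be listed effectively. Hence both conditions in (\ref{soft}) define effectively $F_\sigma$ sets. Such sets are closed under finite unions and intersections, and include $(0,\infty)$ and $(-\infty,0]$. The conclusion follows.
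\end{proof}

\begin{remark}
Take $\Lambda_0=(0,1)\setminus\Q$ and $\Lambda_\infty=\emptyset$. We obtain rational data for which a weight $\lambda\in(0,1)$ admits an equilibrium if and only if $\lambda$ is rational, and the equilibrium is then unique. With other rational data, an equilibrium always exists, and uniqueness fails exactly on the middle-thirds Cantor set in $[1,2]$.
\end{remark}

Recall that a set of integers (or of rationals) is $\Sigma^0_2$ if it is defined by a condition $\exists i\,\forall j$ followed by a decidable relation. The complements of such sets are $\Pi^0_2$. A set in one of these classes is \emph{complete} if every set in the class reduces to it by a computable map. Let $\mathsf W_e$ be the $e$-th recursively enumerable set. Then $\{e:\mathsf W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete \cite[Chapter IV]{Soare}.

\begin{corollary}\label{undec}
There are fixed rational $B,\wt C,D,x$ such that, for problem (\ref{model}), the set of rational $\lambda>0$ with at least one equilibrium at $x$ is $\Sigma^0_2$-complete, and the set of rational $\lambda>0$ with at most one is $\Pi^0_2$-complete. In particular, neither these sets nor their complements are recursively enumerable. For any rational data in (\ref{model}), the two sets are $\Sigma^0_2$ and $\Pi^0_2$ respectively, so the lower bounds are sharp.
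\end{corollary}

\begin{proof}
The rational points of an effectively $F_\sigma$ set form a $\Sigma^0_2$ set. So the last assertion follows from Theorem \ref{effective}. For the first, put
$$\Lambda_0=\Big\{\frac1{2e+1}:\mathsf W_e\text{ is infinite}\Big\},\qquad\Lambda_\infty=\Big\{\frac1{2e+2}:\mathsf W_e\text{ is finite}\Big\}.$$
Let $I_{ej}$ be the open interval with center $1/(2e+1)$ and radius $2^{-j}(2e+3)^{-2}$. Intervals with different $e$ are disjoint, so $\Lambda_0=\bigcap_j\bigcup\{I_{ej}:\#\mathsf W_e\ge j\}$. Likewise $\R\setminus\Lambda_\infty=\bigcap_{e,j}O_{ej}$, where $O_{ej}$ is $\R$ if $\#\mathsf W_e\ge j$, and $\R\setminus\{1/(2e+2)\}$ otherwise.

The condition $\#\mathsf W_e\ge j$ is recursively enumerable, so Theorem \ref{effective} applies. The maps $e\mapsto1/(2e+1)$ and $e\mapsto1/(2e+2)$ are the required reductions.
\end{proof}

\begin{remark}
Suppose a sufficient condition for existence, or for uniqueness, can be confirmed by a terminating computation whenever it holds. By Corollary \ref{undec}, it is not necessary, even within this one family. The same is true of sufficient conditions for non-existence or non-uniqueness.
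\end{remark}

\begin{remark}
By (\ref{mart}), equation (\ref{aux}) is equivalent to the forward-backward SDE
$$d\zeta=(E\zeta+F\widehat Z)\,dW,\qquad dY=-(E\zeta+F\widehat Z)\,dt+\widehat Z\,dW,\qquad\zeta(0)=\xi,\quad Y(T)=0 .$$
Apply Proposition \ref{key} with $T=1$ and $\cE=(\R\setminus\Lambda_0)\times\R$, for the set $\Lambda_0$ in the last proof. It follows that square integrable solvability is undecidable for linear forward-backward SDEs on $[0,1]$ with constant rational data and one Brownian motion.
\end{remark}

\section{Concluding remarks}

The characterization in \cite{Wang} reduces the equilibrium problem to a linear equation $\lambda u+\cK u=f$ in a Hilbert space. We have shown that the sets of positive weights where existence or uniqueness fails obey no restriction beyond those valid for every bounded operator. This is so even with constant coefficients, a fixed finite dimension and a uniformly convex cost.

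The dimension in our construction is large, and we have not estimated it. The matrices are very special, so the results say nothing about generic coefficients or small dimensions. The construction also uses a controlled diffusion and the mean-field terms in the state equation. We do not know whether the same sets occur when conditional expectations appear only in the cost, as in \cite{HJZ1,HJZ2}.

\begin{thebibliography}{99}
\bibitem{CMP} R. Cardona, E. Miranda and D. Peralta-Salas, Turing universality of the incompressible Euler equations and a conjecture of Moore, arXiv:2104.04356.
\bibitem{CLW} Y. Chen, Z. Li and H. Wang, Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems, arXiv:2612.38251.
\bibitem{Cuntz} J. Cuntz, Simple $C^*$-algebras generated by isometries, \emph{Comm. Math. Phys.} 57 (1977), 173--185.
\bibitem{GBC} D. S. Gra\c ca, J. Buescu and M. L. Campagnolo, Boundedness of the domain of definition is undecidable for polynomial ODEs, \emph{Electron. Notes Theor. Comput. Sci.} 202 (2008), 49--57.
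\bibitem{Hig} G. Higman, The units of group-rings, \emph{Proc. London Math. Soc.} (2) 46 (1940), 231--248.
\bibitem{HJZ1} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, \emph{SIAM J. Control Optim.} 50 (2012), 1548--1572.
\bibitem{HJZ2} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, \emph{SIAM J. Control Optim.} 55 (2017), 1261--1279.
\bibitem{JW} G. Jing and P. Wang, Eigenvalues of stochastic Hamiltonian systems with boundary conditions and its application, arXiv:2101.00572.
\bibitem{JM} J. P. Jones and Yu. V. Matijasevi\v c, Register machine proof of the theorem on exponential Diophantine representation of enumerable sets, \emph{J. Symbolic Logic} 49 (1984), 818--829.
\bibitem{Kal} G. K. Kalisch, On operators on separable Banach spaces with arbitrary prescribed point spectrum, \emph{Proc. Amer. Math. Soc.} 34 (1972), 207--208.
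\bibitem{Mat} Yu. V. Matiyasevich, Existence of noneffectivizable estimates in the theory of exponential Diophantine equations, \emph{Zap. Nauchn. Sem. LOMI} 40 (1974), 77--93; translation in \emph{J. Soviet Math.} 8 (1977), 299--311.
\bibitem{Mos} Y. N. Moschovakis, \emph{Descriptive Set Theory}, 2nd ed., American Mathematical Society, 2009.
\bibitem{NZK} Y.-H. Ni, J.-F. Zhang and M. Krstic, Time-inconsistent mean-field stochastic LQ problem: open-loop time-consistent control, arXiv:1607.06588.
\bibitem{Nie} P. Niemiec, Borel parts of the spectrum of an operator and of the operator algebra of a separable Hilbert space, \emph{Studia Math.} 208 (2012), 77--85.
\bibitem{Nik} L. N. Nikol'skaya, Structure of the point spectrum of a linear operator, \emph{Mat. Zametki} 15 (1974), 149--158.
\bibitem{Peng} S. Peng, Problem of eigenvalues of stochastic Hamiltonian systems with boundary conditions, \emph{Stochastic Process. Appl.} 88 (2000), 259--290.
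\bibitem{Rich} D. Richardson, Some undecidable problems involving elementary functions of a real variable, \emph{J. Symbolic Logic} 33 (1968), 514--520.
\bibitem{Soare} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.
\bibitem{WY} H. Wang and J. Yong, Mean-field stochastic linear-quadratic optimal controls: roles of expectation and conditional expectation operators, arXiv:2507.16582.
\bibitem{Wang} T. Wang, Characterizations of equilibrium controls in time inconsistent mean-field stochastic linear quadratic problems. I, arXiv:1802.01080.
\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations---time-consistent solutions, \emph{Trans. Amer. Math. Soc.} 369 (2017), 5467--5523.
\end{thebibliography}
\end{document}
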